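# Mismatched Guesswork in One Shot: A Sharp Converse by Isotonic Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symbol drawn from $\mu$ is guessed in decreasing order of a mismatched distribution $\nu$. For long memoryless sequences, the excess in expected log-guesswork is governed by the projection of $\mu$ on the tilted family of $\nu$. We ask what replaces this projection when $\mu$ and $\nu$ are arbitrary distributions on a finite set. The answer is the isotonic projection, on all distributions ordered like $\nu$. If $D^*$ is the relative entropy to this projection, the excess is at least $D^*-\log(1+D^*)$. Over alphabets of unrestricted size, this is best possible at every value of $D^*$. The excess is also at most $D^*+\log(1+D^*)+3/2$. For every positive moment of guesswork, we prove a sharp converse of the same kind in terms of a reweighted source, and we show that the alphabet-dependent term in Sundaresan's two-sided bounds cannot be removed. Finally, we prove a redundancy–capacity theorem for one-to-one codes. For any class of sources on a finite set, the minimax excess is within $\log(1+C)+5$ of a capacity $C$ in which the Shannon codeword length is given for free.

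## I. Introduction

Let $X$ have distribution $\mu$ on a finite set $\mathcal X$. A guesser who believes that the distribution is $\nu$ tries the symbols from most to least likely under $\nu$, and needs $G_\nu(X)$ attempts. The same list defines a one-to-one code, that is, a code without the prefix constraint, with lengths $\lfloor\log_2G_\nu\rfloor$. We study the cost of mismatch
$$\Delta(\mu,\nu)=\mathbb E_\mu\log G_\nu(X)-\mathbb E_\mu\log G_\mu(X).$$

Massey [2] and Arıkan [3] related matched guesswork to the Shannon and Rényi entropies. Wyner [4] and Alon and Orlitsky [5] compared one-to-one code lengths with entropy. Sundaresan [6] identified a divergence that describes mismatched moments to within $\log(1+\log|\mathcal X|)$, and an error of this size persists in later one-shot bounds [7], [8]. Mariona *et al.* [9] bounded the excess number of guesses from above using total variation. Beirami *et al.* [10] showed that the memoryless sources sharing a guessing order form a tilted family. Salamatian *et al.* [1] then found the cost per symbol for memoryless pairs: under conditions recalled in Section III, it is the relative entropy from $\mu$ to the tilted family of $\nu$. Related exponents for noise-guessing decoders appear in [11].

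In this paper, we ask whether the cost is still a distance to a projection when there is no product structure and no limit. We show that it is, once the tilted family is enlarged to all distributions for which the list $G_\nu$ is optimal. The error depends only on the distance itself. For blocks of length $n$, the earlier error terms have order $\log n$, which can hide both a bounded cost and the entire cost of learning a parametric model. Our main result is the converse, where we find the optimal curve. It says that a nearly optimal list is exactly optimal for some source that is close in relative entropy.

We also apply the result to universal coding. One-to-one codes save one degree of freedom over prefix codes in standard parametric families [12]–[14]. Kosut and Sankar [12] explain this by observing that codewords of different lengths do not compete. We turn that observation into a theorem for arbitrary classes of sources.

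The isotonic projection is classical [15], [16], as is Khinchin's representation of a monotone distribution as a mixture of uniform ones. Our extremal calculation is a constrained form of the maximum-entropy arguments in [2], [5], [17]. Narasimhan and Agarwal [18] used isotonic regression to turn good rankings into good probability estimates, for bipartite ranking and squared loss. To our knowledge, the sharp converses and the capacity theorem below are new.

Section II introduces the geometry, and Section III reviews the known bounds. Section IV contains the main results. Section V treats one-to-one coding, and Section VI concludes.

## II. Background

### A. Notation

Logarithms are natural unless a base is shown, and $N=|\mathcal X|$. Distributions may have zeros and ties. The bijection $G_\nu:\mathcal X\to\{1,\dots,N\}$ lists the symbols by decreasing $\nu$, with ties broken lexicographically. Every list equals $G_\nu$ for some $\nu$.

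We write $H$, $H_a$ and $D$ for entropy, Rényi entropy and relative entropy. The tilt $T(\nu,\alpha)$ is the distribution proportional to $\nu^\alpha$. A source is *flat* if it is uniform on its support.

For $x\ge0$, let
$$\phi(x)=x-\log(1+x).$$
This function is increasing, convex and 1-Lipschitz, and
$$\phi^{-1}(y)\le y+\log(1+y)+\tfrac12. \tag{1}$$
Indeed, with $z=1+y$, (1) amounts to $z+\log z+\frac12\le e^{1/2}z$. This follows from $\log z+\frac12\le e^{-1/2}z$ and $1+e^{-1/2}<e^{1/2}$. We also use $\frac1m\log m!\ge\log m-1$.

### B. Geometry

**Definition 1 (order family).** The order family $\mathcal O_\nu$ is the set of distributions on $\mathcal X$ that are nonincreasing along the list $G_\nu$. We put
$$D^*(\mu,\nu)=\min_{\gamma\in\mathcal O_\nu}D(\mu\|\gamma).$$

The order family contains every $T(\nu,\alpha)$ with $\alpha>0$. In particular, $D^*(\mu,\nu)\le D(\mu\|\nu)$.

**Definition 2 (isotonic projection).** Let $F(i)=\mu\{G_\nu\le i\}$ for $0\le i\le N$, and let $\bar F$ be its least concave majorant. The projection of $\mu$ on $\mathcal O_\nu$ is
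$$\bar\mu(x)=\bar F(G_\nu(x))-\bar F(G_\nu(x)-1).$$

The points where $\bar F=F$ divide the list into blocks. On each block, $\bar\mu$ is constant and has the same mass as $\mu$. The next lemma is standard.

**Lemma 1 (properties of the projection).**

(a) If $f$ is nondecreasing along $G_\nu$, then $\mathbb E_\mu f\ge\mathbb E_{\bar\mu}f$. Equality holds if $f$ is constant on blocks.

(b) $D^*(\mu,\nu)=D(\mu\|\bar\mu)=H(\bar\mu)-H(\mu)$.

(c) $D^*(\mu,\nu)$ is convex in $\mu$.

*Proof.* Part (a) follows from $F\le\bar F$ and the equality of block masses. For $\gamma\in\mathcal O_\nu$, it gives
$$\mathbb E_\mu[-\log\gamma]\ge\mathbb E_{\bar\mu}[-\log\gamma]\ge H(\bar\mu),$$
with equality throughout at $\gamma=\bar\mu$. This proves (b). Part (c) holds because $D$ is jointly convex and $\mathcal O_\nu$ is convex. ∎

We will decompose a source into flat layers. Let $\mu_1\ge\dots\ge\mu_N$ be its probabilities, with $\mu_{N+1}=0$, and let $u_m$ be uniform on $\{G_\mu\le m\}$. Then
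$$\mu=\sum_{m=1}^Nw_mu_m,\qquad w_m=m(\mu_m-\mu_{m+1}). \tag{2}$$
The weights are nonnegative and sum to one. The list $G_\mu$ is optimal for all the layers at once.

**Definition 3 (profile).** A profile is a function $\sigma(t)=\int_0^te^{v(s)}ds$ on $[0,1)$, where $v$ is nonnegative, nondecreasing and integrable. Its entropy is $h(\sigma)=\int_0^1\log\sigma'$.

A profile is convex and satisfies $\sigma(t)\ge t$. It describes how a list spreads out a flat source.

**Lemma 2 (flat sources and profiles).** Fix $\rho>0$.

(a) Let $u$ be flat on $m$ symbols whose positions in $G_\nu$ are $s_1<\dots<s_m$. There is a profile $\sigma$ with $h(\sigma)=D^*(u,\nu)$ such that
$$\frac1m\sum_{i=1}^m\log\frac{s_i}i\ge1+\int_0^1\log\sigma, \tag{3}$$
$$\frac{1+\rho}{m^{1+\rho}}\sum_{i=1}^m(s_i^\rho-i^\rho)\ge(1+\rho)\int_0^1\sigma^\rho-1. \tag{4}$$

(b) For every profile $\sigma$, there is a sequence of such pairs $(u,\nu)$ along which $D^*(u,\nu)\to h(\sigma)$ and the left sides of (3) and (4) converge to the right sides.

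*Proof.* (a) Put $s_0=0$, and let $\sigma$ be the greatest convex minorant of the points $(i/m,s_i/m)$. Its slopes are at least one, since $s_j-s_i\ge j-i$ for $j>i$. Hence it is a profile.

On $[0,s_m]$, the function $\bar F$ is the inverse of $m\sigma$, and afterwards it equals one. A linear piece of $\sigma$ with slope $d$ and width $p$ therefore corresponds to symbols of total mass $p$ on which $\bar u=1/(md)$. Thus $H(\bar u)=\log m+h(\sigma)$, and Lemma 1(b) gives $h(\sigma)=D^*(u,\nu)$.

By convexity, $\sigma(t)/t$ is nondecreasing. For $t\in(\frac{i-1}m,\frac im)$, we get $1\le\sigma(t)/t\le s_i/i$. Taking logarithms and integrating gives (3). On the same interval,
$$s_i^\rho-i^\rho=i^\rho\big[(s_i/i)^\rho-1\big]\ge(mt)^\rho\big[(\sigma(t)/t)^\rho-1\big],$$
and integrating gives (4).

(b) First suppose $\sigma'\le K$. The integers $s_i=\lceil m\sigma(i/m)\rceil$ are strictly increasing, so they define a flat source on a list of length $s_m$. Its profile $\sigma_m$ from part (a) satisfies
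$$\sigma\le\sigma_m\le\sigma+(K+1)/m,\qquad 1\le\sigma_m'\le K+1.$$
Derivatives of convergent convex functions converge almost everywhere, so $h(\sigma_m)\to h(\sigma)$. The two sums converge by bounded convergence.

For a general profile, replace $\sigma'$ by $\min\{\sigma',K\}$. Let $K\to\infty$ using monotone convergence, and take a diagonal sequence. ∎

**Lemma 3 (extremal profiles).** Let $c(t)=\log t$, or $c(t)=t^\rho$ with $\rho>0$. Suppose that
$$q(t)=\min\{1,e^{b-\beta c(t)}\},\qquad\beta>0,$$
is a probability density on $(0,\infty)$ with finite differential entropy $x$. Its quantile function $\sigma_q$ is a profile of entropy $x$, and it minimizes $\int_0^1c(\sigma)$ among such profiles.

*Proof.* The density is positive, nonincreasing and at most one, and $\sigma_q'=1/q(\sigma_q)$. This gives the first assertion.

For any profile of entropy $x$, we have $\log\sigma'\le q(\sigma)\sigma'-1-\log q(\sigma)$ and $\int_0^1q(\sigma)\sigma'\le1$. Using $y^+=y+(-y)^+$ and $\sigma(t)\ge t$, we obtain
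$$x\le\int_0^1(\beta c(\sigma)-b)^+\le\beta\int_0^1c(\sigma)-b+\int_0^1(b-\beta c(t))^+dt. \tag{5}$$
For $\sigma_q$, the first step is an equality because $q(\sigma_q)\sigma_q'=1$. The second is an equality because $\sigma_q(t)=t$ wherever $q(t)=1$. ∎

## III. Matched Guesswork and Known Bounds

Fix $\rho>0$ and put $a=1/(1+\rho)$. Arıkan [3] proved that
$$H_a(\mu)-\log(1+\log N)\le\frac1\rho\log\mathbb E_\mu G_\mu^\rho\le H_a(\mu).$$
Sundaresan [6] introduced the divergence
$$S_\rho(\mu,\gamma)=\frac1\rho\log\mathbb E_\mu\big[T(\gamma,a)(X)^{-\rho}\big]-H_a(\mu).$$
He showed that $\frac1\rho\log\mathbb E_\mu G_\nu^\rho\le H_a(\mu)+S_\rho(\mu,\gamma)$ whenever $\gamma\in\mathcal O_\nu$. He also showed that this is tight to within $\log(1+\log N)$ for $\gamma\propto G_\nu^{-1-\rho}$.

By Lemma 1(a) and Hölder's inequality, $\bar\mu$ minimizes $S_\rho(\mu,\cdot)$ over $\mathcal O_\nu$. Define
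$$\Delta_\rho=\frac1\rho\log\frac{\mathbb E_\mu G_\nu^\rho}{\mathbb E_\mu G_\mu^\rho},\qquad D_\rho^*=S_\rho(\mu,\bar\mu)=H_a(\bar\mu)-H_a(\mu).$$
In this notation, the two results give
$$|\Delta_\rho-D^*_\rho|\le\log(1+\log N). \tag{6}$$
Letting $\rho\downarrow0$ bounds $|\Delta-D^*|$ by the same quantity.

For memoryless sources, suppose that $\mu$ and $\nu$ have full support and unique most and least likely symbols. Let $\Pi_{\mathcal T_\nu}(\mu)$ be the tilt $T(\nu,\alpha)$ under which $\log\nu(X)$ has the same mean as under $\mu$, and suppose that $\alpha>0$. Then [1, Theorem 3] gives
$$\lim_{n\to\infty}\frac1n\Delta(\mu^n,\nu^n)=D\big(\mu\|\Pi_{\mathcal T_\nu}(\mu)\big). \tag{7}$$

Tilts alone do not suffice for general sources. An equal mixture of two distinct sources $T(\nu,\alpha_1)^n$ and $T(\nu,\alpha_2)^n$, with $\alpha_1,\alpha_2>0$, has zero cost under $\nu^n$. Yet its divergence from the nearest tilt of $\nu^n$ grows linearly in $n$.

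## IV. Mismatched Guesswork in One Shot

The following is our main result.

**Theorem 1 (cost of mismatch).** For any distributions $\mu,\nu$ on a finite set, $\Delta=\Delta(\mu,\nu)$ and $D^*=D^*(\mu,\nu)$ satisfy
$$\Delta\ge D^*-\log(1+D^*). \tag{8}$$
For every $x\ge0$, there is a sequence of pairs, on growing alphabets, with $D^*\to x$ and $\Delta\to x-\log(1+x)$. In the other direction,
$$\Delta\le1+\phi^{-1}(D^*)\le D^*+\log(1+D^*)+\tfrac32, \tag{9}$$
and $\Delta\le\sqrt{32D^*}$ when $D^*\le2$.

Inequality (8) is a relative form of the Alon–Orlitsky bound [5], which places the optimal one-to-one length above $H-\log(1+H)-O(1)$. Applying entropy bounds to the two terms of $\Delta$ separately leaves an error of order $\log H$. The theorem shows that these errors cancel, apart from a term that depends only on the mismatch. The upper bounds are the easier direction, and we have not optimized their constants.

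*Proof.* We proceed in three steps.

*Step 1: flat sources.* Let $x>0$, and put $\tau=1/(1+x)$ and $\beta=(1+x)/x$. Consider
$$q(t)=\min\{1,(t/\tau)^{-\beta}\}.$$
Its integral is $\tau\beta/(\beta-1)=1$, and its entropy is $\tau\beta/(\beta-1)^2=x$. Lemma 3 applies with $c=\log$ and $b=\beta\log\tau$. Equality in (5) reads $x/\beta=\int_0^1\log\sigma_q-\log\tau+\tau$. Therefore
$$\min_{h(\sigma)=x}\Big(1+\int_0^1\log\sigma\Big)=1+\frac x\beta+\log\tau-\tau=\phi(x).$$
The minimum is also $\phi(x)$ at $x=0$, where the only profile is $\sigma(t)=t$. Lemma 2(a) now proves (8) for flat sources, and Lemma 2(b) proves sharpness.

*Step 2: arbitrary sources.* Since $G_\mu$ is optimal for every layer in (2), the cost is linear across the layers. The distance $D^*$ is convex, and $\phi$ is convex and increasing. Hence
$$\Delta(\mu,\nu)=\sum_mw_m\Delta(u_m,\nu)\ge\sum_mw_m\phi\big(D^*(u_m,\nu)\big)\ge\phi\big(D^*(\mu,\nu)\big).$$

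*Step 3: upper bounds.* For $0<\lambda<1$, the Donsker–Varadhan inequality gives
$$\lambda\Delta\le D^*+\log\mathbb E_{\bar\mu}(G_\nu/G_\mu)^\lambda. \tag{10}$$
The distribution $\bar\mu$ is a mixture of uniform distributions on sets $\{G_\nu\le m\}$. On one such set, let $G'\le G_\mu$ be the rank within the set induced by $G_\mu$, and put $Z=\log(G_\nu/G')$. Under the uniform distribution, both ranks are uniform on $\{1,\dots,m\}$. Thus $\mathbb EZ=0$ and
$$\mathbb Ee^{\pm\lambda Z}\le m^{\lambda-1}\sum_{i\le m}i^{-\lambda}\le\frac1{1-\lambda}.$$
Substituting in (10) gives $\lambda\Delta\le D^*-\log(1-\lambda)$. If $\Delta>1$, take $\lambda=1-1/\Delta$ to get $\phi(\Delta-1)\le D^*$. Together with (1), this proves (9).

For $\lambda\le\frac12$, comparison of power series gives
$$e^{\lambda Z}\le1+\lambda Z+4\lambda^2\big(e^{|Z|/2}-1-|Z|/2\big).$$
The bracket is at most $2\cosh(Z/2)-2$, whose mean is at most 2. So (10) gives $\Delta\le D^*/\lambda+8\lambda$. Take $\lambda=\sqrt{D^*/8}$, or let $\lambda\downarrow0$ if $D^*=0$. ∎

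**Example 1 (the logarithm in (9) is needed).** Divide $\mathcal X$ into $J$ groups of sizes $2,4,\dots,2^J$. Let $\mu$ spread mass $1/J$ uniformly over each group. Then
$$H(\mu)=\log J+\tfrac{J+1}2\log2,\qquad\mathbb E_\mu\log G_\mu\le\tfrac{J+3}2\log2.$$
Let $G_\nu$ reverse the optimal list. The projection is uniform, so $D^*=\log N-H(\mu)$. This tends to infinity with $J$, and $1+D^*\le2J$. By Lemma 1(a),
$$\Delta\ge\log N-1-\tfrac{J+3}2\log2\ge D^*+\log(1+D^*)-3. \tag{11}$$
We may take $\nu$ arbitrarily close to uniform, so that $D(\mu\|\nu)$ is arbitrarily close to $D^*$. In one shot, mismatch can therefore cost a one-to-one code more than it costs a prefix code.

Theorem 1 immediately classifies the behavior of the cost, without stationarity or ergodicity assumptions.

**Corollary 1 (arbitrary sequences of sources).** Along any sequence of pairs on finite alphabets, $\Delta\to0$ if and only if $D^*\to0$, and $\Delta$ is bounded if and only if $D^*$ is bounded. If either tends to infinity, then $\Delta/D^*\to1$.

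The tilted projection is recovered as a limit of isotonic ones.

**Corollary 2 (memoryless sources).** Let $\nu$ have full support, and put $D_n^*=D^*(\mu^n,\nu^n)$. Then $D^*_{n+m}\ge D_n^*+D_m^*$, and $\Delta(\mu^n,\nu^n)\ge\phi(nD_1^*)$ for every $n$. Under the hypotheses of (7),
$$D\big(\mu\|\Pi_{\mathcal T_\nu}(\mu)\big)=\sup_n\frac{D_n^*}n.$$

*Proof.* Adding a common prefix or suffix preserves the order of two strings. Thus, if $\gamma\in\mathcal O_{\nu^{n+m}}$, its first marginal lies in $\mathcal O_{\nu^n}$, and its conditional laws on the second block lie in $\mathcal O_{\nu^m}$. The chain rule gives superadditivity, and (8) gives the lower bound on the cost. By Fekete's lemma, $D_n^*/n$ converges to its supremum. Theorem 1 and (7) identify the limit. ∎

We turn to positive moments. These can be dominated by layers of very small probability, so we reweight the layers in (2):
$$\mu^{(\rho)}=\frac{\sum_mw_mm^\rho u_m}{\sum_mw_mm^\rho}.$$
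Like a positive tilt, this operation preserves the order of the symbols and fixes flat sources. Also define
$$\psi_\rho(x)=\inf_{h(\sigma)=x}(1+\rho)\int_0^1\sigma^\rho.$$

**Theorem 2 (sharp converse for moments).** Let $\rho>0$, and let $U$ be uniform on $[0,1]$ and independent of $X$. For any $\mu,\nu$ on a finite set,
$$\frac{\mathbb E_\mu G_\nu^\rho-\mathbb E_\mu G_\mu^\rho}{\mathbb E_\mu(G_\mu-U)^\rho}\ge\psi_\rho\big(D^*(\mu^{(\rho)},\nu)\big)-1. \tag{12}$$
For every $x\ge0$, there is a sequence of pairs along which $D^*(\mu^{(\rho)},\nu)\to x$ and the left side tends to $\psi_\rho(x)-1$. For $\rho=1$, the denominator is $\mathbb E_\mu G_\mu-\frac12$, and
$$\psi_1(x)=\begin{cases}1+x^2,&0\le x\le1,\\ 2e^{x-1},&x\ge1.\end{cases}$$

The case $\rho=1$ is a relative counterpart of Massey's inequality, in Rioul's form $\mathbb E_\mu G_\mu-\frac12\ge e^{H(\mu)-1}$ [17].

*Proof.* Given two profiles and $\lambda\in[0,1]$, define a third by $\log\sigma'=(1-\lambda)\log\sigma_0'+\lambda\log\sigma_1'$. Its entropy is the corresponding average. Hölder's inequality and the arithmetic–geometric mean inequality give
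$$\sigma^\rho\le\sigma_0^{(1-\lambda)\rho}\sigma_1^{\lambda\rho}\le(1-\lambda)\sigma_0^\rho+\lambda\sigma_1^\rho.$$
Hence $\psi_\rho$ is convex. It is nondecreasing because $\psi_\rho\ge1=\psi_\rho(0)$.

By (2), the denominator in (12) equals $\sum_mw_mm^\rho/(1+\rho)$. By (4), the numerator is at least
$$\sum_m\frac{w_mm^\rho}{1+\rho}\Big[\psi_\rho\big(D^*(u_m,\nu)\big)-1\Big].$$
Jensen's inequality and Lemma 1(c) give (12). Sharpness follows by applying Lemma 2(b) to nearly minimizing profiles.

For $\rho=1$, apply Lemma 3 with $c(t)=t$. If $0<x\le1$, use $q(t)=\min\{1,e^{-(t-1+x)/x}\}$, which has entropy $x$ and mean $(1+x^2)/2$. If $x\ge1$, use the exponential density with mean $e^{x-1}$. ∎

One might hope to remove the alphabet size from (6) for $\rho>0$ as well. This fails in both directions.

**Theorem 3 (the error in (6) is unavoidable).** Fix $\rho>0$. There are sequences of pairs, with $N\to\infty$, such that respectively

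(a) $\Delta_\rho=O(1)$ and $D_\rho^*\ge\log\log N-O(1)$;

(b) $D_\rho^*=O(1)$ and $\Delta_\rho\ge\log\log N-O(1)$.

The implied constants depend only on $\rho$.

*Proof.* Recall that $1-a=\rho/(1+\rho)$, and let $m\to\infty$.

*Case (a).* Put $\epsilon=(\log m)^{-1/\rho}$. Let $\mu$ be flat on the positions $s_i=d_1+\dots+d_i$, $i\le m$, where
$$d_i=\Big\lceil\epsilon\Big(\frac m{m+1-i}\Big)^{1+1/\rho}\Big\rceil,\qquad N=s_m.$$
The gaps are nondecreasing, so $\bar\mu=1/(md_i)$ on the $i$th gap. Therefore
$$D_\rho^*=\frac1{1-a}\log\Big(\frac1m\sum_id_i^{1-a}\Big)\ge\log\epsilon+\frac{\log\log m}{1-a}=\log\log m.$$
On the other hand,
$$s_i\le m+(1+\rho)\epsilon m^{1+1/\rho}(m+1-i)^{-1/\rho}.$$
This gives $\mathbb E_\mu G_\nu^\rho=O(m^\rho)$ and $\log\log N=\log\log m+O(1)$. Since $\mathbb E_\mu G_\mu^\rho\ge m^\rho/(1+\rho)$, we have $\Delta_\rho=O(1)$.

*Case (b).* Let $\mu_i\propto i^{-1-\rho}$ for $i\le m$. Both $\mathbb E_\mu G_\mu^\rho$ and $\sum_i\mu_i^a$ have order $\log m$. Let $G_\nu$ begin with $M=\lceil(\log m)^{1+1/\rho}\rceil$ symbols of probability zero and then follow the correct order, so that $N=M+m$. Since $\mathbb E_\mu G_\nu^\rho\ge M^\rho$, we get $\Delta_\rho\ge\log\log N-O(1)$.

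The projection is constant on an initial block, of length $B$ say, and equals $\mu$ afterwards. Its value on that block is at least $\mu_1/(M+1)$, so $B=O(M)$. Thus
$$\sum_x\bar\mu(x)^a\le B^{1-a}+\sum_i\mu_i^a=O(\log m),$$
and $D_\rho^*=O(1)$. ∎

## V. Applications to One-to-One Coding

Any binary one-to-one code, with the empty word allowed, can be replaced by one with lengths $\lfloor\log_2G_\nu\rfloor$ without lengthening any codeword. The excess length of the latter is within one bit of $\Delta/\log2$. Theorem 1 therefore explains the robustness found in [1]. Up to a logarithmic correction, a one-to-one code pays only the mismatch that remains after the best order-preserving change to its model.

Now let $\mathcal P$ be any nonempty class of distributions on $\mathcal X$. Its minimax cost is
$$R(\mathcal P)=\min_\nu\sup_{\mu\in\mathcal P}\Delta(\mu,\nu).$$
For a finitely supported prior $\pi$ on $\mathcal P$, draw a source $\Theta\sim\pi$ and then $X\sim\Theta$. Let $p$ be the marginal law of $X$, and let $L=\lceil-\log_2p(X)\rceil$ be its Shannon codeword length. Define
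$$C(\mathcal P)=\sup_\pi I(\Theta;X\mid L)=\sup_\pi\big[I(\Theta;X)-I(\Theta;L)\big].$$

For prefix codes with ideal lengths, the minimax redundancy is $\sup_\pi I(\Theta;X)$, by the theorem of Gallager, Ryabko, and Davisson and Leon-Garcia [19]. That quantity cannot describe $R$. For the class $\mathcal O_\nu$ it grows like $\log\log N$ [20], whereas $R=0$. The next theorem shows that the information carried by the length must be subtracted.

**Theorem 4 (redundancy and capacity).** For every nonempty class $\mathcal P$ on a finite set, $R=R(\mathcal P)$ and $C=C(\mathcal P)$ satisfy
$$C-\log(1+C)-2\le R\le C+\log(1+C)+5.$$
Each bound is attained to within an absolute constant by classes with arbitrarily large $C$.

The proof rests on the following comparison.

**Lemma 4 (projection and conditional information).** For every finitely supported prior,
$$I(\Theta;X\mid L)-2\le\mathbb E\,D^*(\Theta,p)\le I(\Theta;X\mid L)+\log4.$$

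*Proof.* Let $A_j=\{x:2^{-j}\le p(x)<2^{1-j}\}$ and $B_j=\bigcup_{i\le j}A_i$. The $A_j$ are consecutive segments of the list $G_p$, and the $B_j$ are initial segments. We have
$$I:=I(\Theta;X\mid L)=\mathbb E\log\frac{\Theta(X)\,p(A_L)}{\Theta(A_L)\,p(X)}.$$

For the upper bound, mix the uniform distributions on the sets $B_j$ with weights $\Theta(A_j)$. The result lies in $\mathcal O_p$ and is at least $\Theta(A_j)/|B_j|$ on $A_j$. By Jensen's inequality,
$$\mathbb E\,D^*(\Theta,p)-I\le\mathbb E\log\frac{|B_L|\,p(X)}{p(A_L)}\le\log\sum_j|B_j|2^{1-j}.$$
The last sum equals $4\sum_j|A_j|2^{-j}$, which is at most 4.

For the lower bound, let $\bar\Theta$ be the projection of $\Theta$ on $\mathcal O_p$. Let $\kappa(x)$ be the position of $x$ within its segment $A_j$. Monotonicity gives $\bar\Theta(x)\le\bar\Theta(A_j)/\kappa(x)$, so
$$I-\mathbb E\,D^*(\Theta,p)\le\mathbb E\log\frac{\bar\Theta(A_L)}{\Theta(A_L)}+H(X\mid L)-\mathbb E\log\kappa(X).$$
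The first term is nonpositive by Jensen's inequality. The other two total at most $\mathbb E\log(|A_L|/\kappa(X))$. Given $L=j$, each symbol has probability at most $2/|A_j|$. The nonnegative function $\log(|A_j|/\kappa)$ has uniform average at most one on $A_j$, so this expectation is at most 2. ∎

*Proof of Theorem 4.* The list $G_p$ minimizes the average cost under $\pi$. Write $r(\pi)=\mathbb E\,\Delta(\Theta,p)$ for this minimum. We first show that
$$\sup_\pi r(\pi)\le R\le\sup_\pi r(\pi)+1. \tag{13}$$
The left inequality is immediate. There are finitely many lists, so the minimax theorem provides a random list $\mathbf G$ whose expected cost is at most $\sup_\pi r(\pi)$ for every $\mu\in\mathcal P$. Sort the symbols by increasing $f(x)=\mathbb E\log\mathbf G(x)$. If $x$ is in position $m$, then $f(x)$ is at least the average of $f$ over the first $m$ symbols. That average is at least $\frac1m\log m!\ge\log m-1$. The sorted list therefore loses at most one nat, which proves (13).

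Since $\phi$ is convex and 1-Lipschitz and $\phi^{-1}$ is concave, Theorem 1 and Lemma 4 give
$$\phi\big(I(\Theta;X\mid L)\big)-2\le r(\pi)\le1+\phi^{-1}\big(I(\Theta;X\mid L)+\log4\big).$$
Take suprema and apply (13) and (1). The constant in the upper bound is $\frac52+\log4+\log(1+\log4)<5$.

For tightness of the upper bound, let $\mathcal P$ consist of all permutations of the source in Example 1. Every prior has $I(\Theta;X)\le\log N-H(\mu)$. The uniform prior attains this value and makes $L$ constant, so $C=\log N-H(\mu)$. For that prior, the calculation in (11) gives $R\ge C+\log(1+C)-3$.

For tightness of the lower bound, keep the same $J$ groups. Let $\mathcal P$ consist of the flat sources having exactly one symbol in each group. Under the uniform prior, $L$ identifies the group, and $(\Theta,L)$ determines $X$. Hence $C\ge c:=\frac{J+1}2\log2$. Listing the groups from smallest to largest gives
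$$R\le\tfrac{J+3}2\log2-(\log J-1)\le\phi(c)+3\le\phi(C)+3,$$
where we used $1+c\le2J$. ∎

For length-$n$ sources with $C=O(\log n)$, Theorem 4 determines the minimax cost to within $O(\log\log n)$, whatever the memory of the sources.

## VI. Conclusion

For arbitrary distributions on a finite set, the excess log-guesswork equals the relative entropy to the isotonic projection, up to a logarithm of that relative entropy and a constant. We found the optimal converse, both for the logarithm and, after reweighting the source, for every positive moment. The two-sided comparison with Sundaresan's divergence is independent of the alphabet only in the logarithmic limit. There it yields a redundancy–capacity theorem for one-to-one codes. Our sharp curves concern guesswork itself and transfer to binary codeword lengths within one bit. We leave open the exact curve for integer lengths.
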